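\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{recalledthm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Ch}{\mathfrak C}
\newcommand{\Al}{\mathfrak A}
\newcommand{\one}{\mathbf 1}
\newcommand{\hf}{\widehat f}
\newcommand{\hp}{\widehat\psi}
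\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\id}{id}

\begin{document}

\title[Graph Connectivity and Stable Wavelet Phase Retrieval]{Graph Connectivity Determines the Stability of Wavelet Phase Retrieval for Localized Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
F\"uhr and Getter bounded the kernel Cheeger constant of a wavelet transform by the Cheeger constant of a graph that sees only the power spectrum. Two distant copies of a signal show that this bound has no general converse. We ask whether a converse holds for signals that sit at one place at all scales. We prove that it does, uniformly on natural symbol classes, for every real bandlimited wavelet on the line, for Meyer filter banks, and for a dense set of real wavelets over each irreducibly admissible matrix group. The squared local stability constant is then comparable to the reciprocal graph Cheeger constant. For a dense set of complex wavelets it is comparable to the reciprocal algebraic connectivity. In all these cases, phase retrieval is Lipschitz stable in $L^2$ at a dense set of signals. On the line this set contains every real signal with rational Fourier transform, and the stability constant can be read off from the energy per octave.
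\end{abstract}
\maketitle

\noindent\textbf{\small Keywords:} {\small Phase Retrieval; Wavelet Transform; Cheeger Constant; Algebraic Connectivity}

\noindent\textbf{\small 2020 Mathematics Subject Classification:} {\small 42C40; 42C15; 30D15; 94A12}

\section{Introduction}

A scalogram records how much energy a signal carries at each position and scale, and discards the phases of the wavelet coefficients. Such data are common in audio processing \cite{MW}, and one would like to know when they determine the signal in a way that tolerates noise.

Let $\F=\R$ or $\F=\C$, and let $\T$ be the set of unimodular scalars in $\F$. Consider an isometric wavelet transform
\[
W:L^2(\R^d;\F)\to L^2(\R^d\times\Lambda,\dd x\dd\nu),\qquad Wf(x,h)=(f*\psi_h^*)(x).
\]
The \emph{local stability constant} of $f\neq0$ is the least $C(f)\in[1,\infty]$ such that
\[
\min_{\alpha\in\T}\|g-\alpha f\|_2\le C(f)\,\big\||Wg|-|Wf|\big\|_2\qquad\text{for all }g\in L^2(\R^d;\F).
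\]
It is unbounded as a function of $f$ \cite{AG}, and infinite on a dense set \cite{AAFG}.

F\"uhr and Getter \cite{FG} compare $C(f)$ with two measures of connectivity. Let $K=WW^*$ and $K^\perp=\id-K$. The first measure is the \emph{kernel Cheeger constant}
\[
\Ch_{Wf}=\inf_{S\subset\R^d\times\Lambda}\frac{\|K^\perp(\one_SWf)\|_2^2}{\|\one_SWf\|_2^2\wedge\|\one_{S^c}Wf\|_2^2}.
\]
The second comes from the graph $G(f)$ on $\Lambda$ with vertex weights $w(h)=\|f*\psi_h\|_2^2$ and edge weights $w(h,h')=\|f*\psi_h*\psi_{h'}\|_2^2$. We allow continuous $\Lambda$ and put
\[
w(T)=\int_Tw\dd\nu,\qquad \Lc(z)=\iint|z(h)-z(h')|^2\,w(h,h')\dd\nu(h)\dd\nu(h').
\]
The \emph{graph Cheeger constant} and the \emph{algebraic connectivity} are
\[
\Ch_{G(f)}=\inf_{T\subset\Lambda}\frac{\frac12\Lc(\one_T)}{w(T)\wedge w(T^c)},\qquad
\Al_{G(f)}=\inf_{\int zw\dd\nu=0}\frac{\Lc(z)}{\int|z|^2w\dd\nu}.
\]
All infima run over measurable sets or functions with positive, finite denominator.

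\begin{recalledthm}[{F\"uhr--Getter \cite[Theorems 3.6, 3.10 and 4.6]{FG}}]
Every $f\neq0$ satisfies
\begin{equation}\label{eq:FG}
C(f)^2\ge\Ch_{Wf}^{-1}-1.
\end{equation}
If $\F=\R$, then also $C(f)\le 1+2(\Ch_{Wf}^{-1}-1)^{1/2}$. If $\Lambda$ is countable, then $\Ch_{Wf}\le\Ch_{G(f)}$.
\end{recalledthm}

The kernel constant thus decides stability in the real case. It is hard to evaluate, however, and \cite{FG} gives no wavelet transform for which it is positive. The graph constants are accessible, since they depend only on $|\hf|$, but for the same reason they cannot detect spatial separation. For $f=f_0+f_0(\cdot-x)$ and $x\to\infty$, they may stay bounded below while $C(f)\to\infty$ \cite[Example 4.8]{FG}. This suggests a question.
\begin{quote}
\emph{Is spatial separation all that the graph misses? If $f$ sits at one place at every scale, does $G(f)$ determine $\Ch_{Wf}$ and $C(f)$?}
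\end{quote}

For the bandlimited filters studied in \cite{FG}, there is reason to expect a negative answer. A nonzero bandlimited function cannot have exponential tails. Each measure $|Wf(x,h)|^2\dd x$ therefore has isoperimetric Cheeger constant zero, and it seems cheap to flip the sign of a distant tail. We show that the answer is nevertheless positive when the signal is better localized than the wavelet. The tails of $Wf$ are then produced by the filters, and no piece of them is close to the wavelet transform of any signal.

\begin{example}\label{ex:intro}
Take the continuous wavelet transform on $\R$ with \emph{any} real wavelet whose spectrum is compact in $\R\setminus\{0\}$. Corollary~\ref{cor:octave} shows that every nonzero real $f$ with rational Fourier transform does stable sign retrieval. It also gives the order of the constant. For instance,
\[
f_t(x)=e^{-|x|}+t^{1/2}e^{-t|x|}\quad(t\ge1)\qquad\text{satisfies}\qquad C(f_t)\asymp t^{3/8}.
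\]
\end{example}

Our results relate to earlier work as follows.
\begin{itemize}
\item Uniqueness for wavelet sign and phase retrieval is treated in \cite{MW,ADGT,FG}. Recently F\"uhr \cite{Fu} constructed, for every irreducibly admissible group, a wavelet that does phase retrieval on all of $L^2$. The stability estimates for Cauchy wavelets in \cite{MW,ADGY} hold up to slowly varying phases, or on subdomains and in stronger norms. We know of no earlier example of a bandlimited wavelet and a signal with $C(f)<\infty$.
\item For the short-time Fourier transform, the Cheeger bound of Grohs and Rathmair \cite{GR} uses weighted Sobolev norms. Stability in $L^2$ was proved in \cite{BDPRT} for Hermite windows at finite Hermite expansions. That proof also combines weak compactness with oscillation far from the origin. Here the transform is different, the wavelet on the line is arbitrary among real bandlimited ones, and the bounds are two-sided.
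\item Cheng, Daubechies, Dym and Lu \cite{CDDL} found that the Cheeger constant governs the real problem and the algebraic connectivity the complex one. We use their scheme for gluing local phases. They \emph{assume} that the local problems are finite-dimensional and uniformly stable. Ours are neither, and most of our work goes into a substitute for this assumption. The adaptation in \cite[Proposition 4.7]{FG} does not supply one. Its temporal algebraic connectivity vanishes on $\R^d$, as one sees from test functions independent of the filter index.
\end{itemize}

We prove the following.
\begin{itemize}
\item \textbf{A converse to the graph bound.} On classes of localized real signals,
\[
C(f)^{-2}\asymp\Ch_{Wf}\asymp\Ch_{G(f)}.
\]
This holds for all real bandlimited wavelets on the line, for Meyer filter banks, and for a dense set of real wavelets over every irreducibly admissible group (Theorem~\ref{thm:main}(a)).
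\item \textbf{Matching bounds in the complex case.} For a dense set of complex wavelets over every irreducibly admissible group, localized signals satisfy $C(f)^{-2}\asymp\Al_{G(f)}$ (Theorem~\ref{thm:main}(b)).
\item \textbf{Stable signals.} In all these settings the signals with $C(f)<\infty$ are dense (Corollary~\ref{cor:dense}). Example~\ref{ex:sharp} shows that the localization of the signal must be measured against that of the wavelet.
\end{itemize}
Only $f$ is assumed to be localized. The competitor $g$ always ranges over all of $L^2$.

\section{Bandlimited Filters and Localized Signals}\label{sec:setting}

We use $\hf(\xi)=\int f(x)e^{-ix\cdot\xi}\dd x$. Let $\Lambda\le\mathrm{GL}_d(\R)$ be a closed subgroup with left Haar measure $\nu$, acting on frequencies by $h.\xi=h^{-T}\xi$. We assume that the action is proper on an invariant, open, conull set $\Oc=-\Oc$. One example is $\Lambda=2^\Z$ with $\Oc=\R^d\setminus\{0\}$. The \emph{irreducibly admissible} groups are those for which $\Oc$ is a single orbit.

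By a \emph{wavelet} we mean a function $\psi\in L^2(\R^d;\F)$ such that $\supp\hp$ is a compact subset of $\Oc$ and the following two conditions hold.
\begin{description}
\item[Calder\'on condition (C)] $\int_\Lambda|\hp(h^T\xi)|^2\dd\nu(h)=1$ for a.e.\ $\xi$.
\item[Overlap condition (O)] The open set of all $h$ for which $\hp\cdot\hp(h^T\cdot)$ is not a.e.\ zero generates $\Lambda$.
\end{description}
For irreducibly admissible groups, (C) is only a normalization. For real wavelets and $\Lambda=\R_{>0}$ or $\R^*$, condition (O) is automatic. The filters are $\psi_h=|\det h|^{-1}\psi(h^{-1}\cdot)$. We fix an open, relatively compact subset $\Omega$ of $\Oc$ containing $\supp\hp$. The set $\Lambda.\supp\hp$ is closed in $\Oc$ and conull, so it equals $\Oc$.

For $a\in L^2_{\mathrm{loc}}(\Oc)$ put $a^h(\xi)=a(h.\xi)$ and
\[
\Wc a(x,h)=(2\pi)^{-d}\int a(\xi)\,\overline{\hp(h^T\xi)}\,e^{ix\cdot\xi}\dd\xi,
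\]
so that $Wf=\Wc\hf$. The function $\Wc a$ is continuous, and real analytic in $x$. If $\F=\R$, all symbols are understood to satisfy $a(-\xi)=\overline{a(\xi)}$, so that $\Wc a$ is real. A substitution gives
\begin{equation}\label{eq:cov}
\Wc a(hx,hh')=|\det h|^{-1}\,\Wc[a^h](x,h').
\end{equation}
For $B\subset\Lambda$, let $\|\cdot\|_B$ be the norm of $L^2(\R^d\times B)$. Then
\begin{equation}\label{eq:slab}
\|\Wc a\|_B^2=(2\pi)^{-d}\int|a|^2H_B\dd\xi,\qquad H_B(\xi)=\int_B|\hp(h^T\xi)|^2\dd\nu(h)\le1.
\end{equation}
For compact $B$, the function $H_B$ has compact support in $\Oc$. By properness, it equals $1$ a.e.\ on any given compact subset of $\Oc$ once $B$ is large.

Spatial localization at scale $h$ means regularity of $\hf^{\,h}$. We require this regularity uniformly in $h$.

\begin{definition}
(a) The class $\Sc_n(M)$ consists of all $0\ne f\in L^2(\R^d;\F)$ with $\hf\in C^n(\Oc)$ and
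\[
\|\hf^{\,h}\|_{C^n(\Omega)}\le M\inf_\Omega|\hf^{\,h}|\qquad\text{for all }h\in\Lambda.
\]
(b) For $0<\theta<\pi/2$, the class $\Ac_\theta(M)$ consists of all $0\neq f\in L^2(\R;\R)$ such that $\hf$ extends holomorphically from $(0,\infty)$ to the sector $\{|\arg\zeta|<\theta\}$ and
\[
\sup\{|\hf(\zeta)|:|\arg\zeta|<\theta,\ r/2\le|\zeta|\le4r\}\le M\max_{[r,2r]}|\hf|\qquad\text{for all }r>0.
\]
\end{definition}

Zeros of $\hf$ are allowed in (b). A rational function behaves like a power at $0$ and at $\infty$, so every nonzero real $f\in L^2$ with rational Fourier transform lies in some $\Ac_\theta(M)$. The constants of the introduction are translation invariant, so our results also apply to translates of these classes.

\begin{lemma}\label{lem:compact}
Both classes are invariant under $f\mapsto cf(h\,\cdot)$ for $c\in\F\setminus\{0\}$ and $h\in\Lambda$. Every sequence in either class has a subsequence such that, after multiplication by positive constants, $\hf_k\to a$ locally uniformly on $\Oc$ with $a\neq0$ a.e. For $\Sc_n(M)$, the normalized sequence is locally bounded in $C^n$ and $a$ has no zeros. For $\Ac_\theta(M)$, the convergence holds locally uniformly in the sector.
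\end{lemma}

\begin{proof}
Invariance is immediate. In $\Sc_n(M)$, normalize by $\inf_\Omega|\hf|=1$. If $h.\Omega$ meets $h'.\Omega$, the values of $|\hf|$ on these two sets agree up to a factor $M^2$. By (O), finitely many such steps lead from $\Omega$ to any $h.\Omega$, and these sets cover $\Oc$. This gives local upper bounds in $C^n$ and local lower bounds, and the Arzel\`a--Ascoli theorem applies. In $\Ac_\theta(M)$, normalize by $\max_{[1,2]}|\hf|=1$, iterate the defining inequality, and apply Montel's theorem.
\end{proof}

Except for real continuous wavelet transforms on the line, we need further conditions on $\psi$.
\begin{description}
\item[Edge condition (E)] There are integers $\ell\ge1$, $m\ge2$ and $n>\max\{d,\,m+\frac{d+1}2\}$ such that
\[
\hp=b_0+\sum_{j=1}^\ell b_j\,(\rho_j)_+^m,\qquad \rho_j(\xi)=r_j^2-|\xi-\xi_j|^2,\quad r_j>0,\quad b_j\in C_c^n(\Omega).
\]
The spheres $\{\rho_j=0\}$ are pairwise disjoint. On the $j$th sphere, $\hp$ vanishes and $b_j$ has no zeros.
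\item[Difference condition (D)] There are $p,q\in\Oc$ and elements $\lambda_1=\id,\dots,\lambda_L$ generating a dense subgroup of $\Lambda$ with the following property. For each $l$, the equation $\xi-\xi'=\lambda_l.p-q$ has exactly one solution $\xi,\xi'\in\supp\hp$, namely $(\lambda_l.p,q)$, and $\hp\ge0$ near both points.
\end{description}

From now on we work in one of three settings, each with its class $\Kc$ of signals.
\begin{enumerate}
\item[(I)] $\F=\R$, $d=1$, $\Lambda=\R_{>0}$ or $\R^*$, $\psi$ is any wavelet, and $\Kc=\Ac_\theta(M)$.
\item[(II)] $\F=\R$, $\psi$ satisfies (E), and $\Kc=\Sc_n(M)$.
\item[(III)] $\F=\C$, $\Lambda$ is irreducibly admissible, $\psi$ satisfies (D) and (E) with $\ell=1$ and $\xi_1\in\Oc$, and $\Kc=\Sc_n(M)$.
\end{enumerate}
Implied constants may depend on $\Lambda$, $\psi$ and $\Kc$, but not on the signals.

\begin{example}[Meyer filter banks]
Let $\Lambda=2^\Z$, and let $\vartheta:[0,1]\to[0,1]$ be smooth. Suppose that $\vartheta(t)$ and $1-\vartheta(1-t)$ vanish to order exactly $m>\frac{d+3}2$ at $t=0$. Put
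\[
\hp(\xi)=\begin{cases}\sin\big(\frac\pi2\vartheta(|\xi|-1)\big),&1\le|\xi|\le2,\\ \cos\big(\frac\pi2\vartheta(|\xi|/2-1)\big),&2\le|\xi|\le4,\end{cases}
\]
and $\hp=0$ elsewhere. Then (C) and (O) hold, and $\hp$ is $C^{2m-1}$ across $|\xi|=2$. Since $t_+^m=t^m-(-1)^m(-t)_+^m$, condition (E) holds with $n=2m-1$ and the spheres $|\xi|=1$ and $|\xi|=4$. The standard choice $\vartheta(t)=t^4(35-84t+70t^2-20t^3)$ from \cite{Da} qualifies for $d\le4$.
\end{example}

\begin{example}[A dense set of wavelets]
Let $\Lambda$ be irreducibly admissible and $0\ne\hp\in C_c^\infty(\Oc)$. We reach (II) or (III) by arbitrarily small perturbations, followed by normalization.

The set $\Oc$ consists of the points where the orbit map has rank $d$. It is therefore semialgebraic and has finitely many components. As the stabilizers are compact, $\Lambda$ has finitely many components too. Add small smooth bumps so that $\hp$ is nonzero somewhere in each component of $\Oc$. The set in (O) then contains a neighborhood of $\id$ and meets every component of $\Lambda$, so (O) holds. For (II), it remains to add $\varepsilon(\rho_1)_+^m(\xi)+\varepsilon(\rho_1)_+^m(-\xi)$, using a small ball in $\Oc\setminus\supp\hp$.

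For (III), choose $\lambda_1=\id,\dots,\lambda_L$ generating a dense subgroup, which is possible in any Lie group with finitely many components. Choose $p\in\Oc$ with all $p_l=\lambda_l.p$ outside $\supp\hp$, a unit vector $e$, and a small $r>0$. Add small nonnegative smooth bumps whose supports are the closed balls $\overline B(p_l-re,r)$. Finally, take $q\in\Oc$ very far from the origin and add $\varepsilon(\rho_1)_+^m$, where $\xi_1=q+r_1e$, $r_1\le r$ and $\overline B(\xi_1,r_1)\subset\Oc$. Suppose that $\xi-\xi'=p_l-q$ with $\xi,\xi'$ in the new support. Then $\xi'$ lies in the last ball, and hence $\xi$ lies in the ball at $p_l$. The inequalities $e\cdot(\xi-p_l)\le0\le e\cdot(\xi'-q)$ now force $(\xi,\xi')=(p_l,q)$. Thus (D) holds.
\end{example}

\section{A Stability Estimate for Neighboring Scales}\label{sec:local}

Our aim in this section is to show that if $|Wg|$ is close to $|Wf|$, then on each bounded range of scales $Wg$ is close to a multiple of $Wf$. We argue by compactness. We first identify the possible limits of a sequence of counterexamples, and then show that their energy cannot escape to spatial infinity.

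Write $\Delta(u,\eta)=|u+\eta|-|u|$. This function is $1$-Lipschitz in $\eta$.

\begin{lemma}\label{lem:limit}
Let $u_k\to u$ and $\eta_k\to\eta$ in $\C$, and let $0<\sigma_k\to\sigma\in[0,\infty]$. Suppose that $\Delta(u_k/\sigma_k,\eta_k)\to0$. If $\sigma=\infty$, then $\eta=0$. Otherwise,
\begin{equation}\label{eq:limit}
2\re(\overline u\eta)+\sigma|\eta|^2=0.
\end{equation}
\end{lemma}

\begin{proof}
The first case is clear. In the second, multiply $\Delta(u_k/\sigma_k,\eta_k)$ by the bounded quantity $|u_k+\sigma_k\eta_k|+|u_k|$.
\end{proof}

The next lemma contains both uniqueness ($\sigma>0$) and its linearization ($\sigma=0$). In the complex case we isolate a single product in an autocorrelation, a device familiar from Fourier phase retrieval \cite{Fi}.

\begin{lemma}\label{lem:unique}
Let $a$ be a limit as in Lemma~\ref{lem:compact}, let $v\in L^2_{\mathrm{loc}}(\Oc)$, and let $0\le\sigma<\infty$. If $F=\Wc a$ and $D=\Wc v$ satisfy $2\re(\overline FD)+\sigma|D|^2=0$ a.e., then $v$ is a constant multiple of $a$.
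\end{lemma}

\begin{proof}
In (I) and (II), we have $D(2F+\sigma D)=0$ everywhere, and no $F(\cdot,h)$ vanishes identically. By analyticity, $D(\cdot,h)=\beta_hF(\cdot,h)$ for some constant $\beta_h$. Hence $v=\beta_ha$ a.e.\ on $\{\hp(h^T\cdot)\ne0\}$. By (O), $\beta_h$ does not depend on $h$.

In (III), we use \eqref{eq:cov} and take the Fourier transform in $x$. For a.e.\ $h$ and all $t\in\R^d$, this gives
\begin{equation}\label{eq:lens}
\int\Theta_h(\xi,\xi-t)\,\overline{\hp(\xi)}\,\hp(\xi-t)\dd\xi=0,
\end{equation}
where
\[
\Theta_h(\xi,\xi')=v^h(\xi)\overline{a^h(\xi')}+a^h(\xi)\overline{v^h(\xi')}+\sigma v^h(\xi)\overline{v^h(\xi')}.
\]
The space $\Oc$ is homogeneous with compact stabilizers, and right translation is continuous on $L^2_{\mathrm{loc}}(\Lambda)$. Hence the function $h\mapsto\Theta_h(\xi,\xi')$ depends continuously on $(\xi,\xi')$ as an element of $L^1_{\mathrm{loc}}(\Lambda)$.

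Let $t$ tend to $\lambda_l.p-q$ through differences of points where $\hp\neq0$. By (D), the continuous weights in \eqref{eq:lens} are eventually nonnegative and nonzero, and their supports shrink to $\lambda_l.p$. Dividing by their integrals, we obtain $\Theta_h(\lambda_l.p,q)=0$ for a.e.\ $h$. With $u=v/a$, this reads
\[
u(h\lambda_l.p)\,\big(1+\sigma\overline{u(h.q)}\big)=-\overline{u(h.q)}.
\]
The bracket cannot vanish, since that would force $u(h.q)=0$. Therefore $h\mapsto u(h.p)$ is invariant under right translation by every $\lambda_l$. The right translations fixing a measurable function form a closed subgroup, so $u$ is constant.
\end{proof}

Under (E), the tails of $Wf$ consist of plane waves whose frequencies lie on the edges of the filter.

\begin{lemma}\label{lem:germ}
Assume \textup{(E)}. Let $f_k\in\Sc_n(M)$, let $h_k\to h$ in $\Lambda$, and let $|x_k|\to\infty$. After passing to a subsequence, there are $c_k>0$, $t>0$, a unit vector $\omega$, and a function
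\[
\tau(z)=\sum_{j=1}^\ell\sum_\pm\gamma_j^\pm e^{i(\xi_j\pm r_j\omega)\cdot z}\qquad\text{with all }\gamma_j^\pm\neq0,
\]
such that, for all $z\in\R^d$ and all $X$ in the Lie algebra of $\Lambda$,
\[
c_k\,Wf_k\big(x_k+z,\,h_ke^{X/|x_k|}\big)\longrightarrow\tau(h^{-1}z-tX\omega).
\]
\end{lemma}

\begin{proof}
Normalize so that $\hf_k\to a$ as in Lemma~\ref{lem:compact}. Put $y_k=h_k^{-1}x_k$ and $\kappa=m+\frac{d+1}2$. We may assume that $y_k/|y_k|\to\omega$, that $|y_k|/|x_k|\to t$, and that all $e^{i\xi_j\cdot y_k}$ and $e^{ir_j|y_k|}$ converge.

The inverse Fourier transform $\beta_j$ of $(\rho_j)_+^m$ is a positive multiple of
\[
e^{i\xi_j\cdot y}\,|y|^{-m-d/2}J_{m+d/2}(r_j|y|).
\]
The asymptotics of the Bessel function give $|\beta_j(y)|\lesssim(1+|y|)^{-\kappa}$ and, locally uniformly in $z$,
\begin{equation}\label{eq:bessel}
|y_k|^\kappa\beta_j(y_k+z)\to\sum_\pm\widetilde\gamma_j^\pm e^{i(\xi_j\pm r_j\omega)\cdot z},\qquad\widetilde\gamma_j^\pm\ne0.
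\end{equation}

Let $h_k'=h_ke^{X/|x_k|}$. Then $(h_k')^{-1}(x_k+z)=y_k+z_k$ with $z_k\to h^{-1}z-tX\omega$. Let $\varphi_{j,k}$ be the inverse Fourier transform of $\overline{b_j}\,(\hf_k)^{h_k'}$. By \eqref{eq:cov},
\[
|\det h_k'|\,Wf_k(x_k+z,h_k')=\varphi_{0,k}(y_k+z_k)+\sum_{j=1}^\ell\int\varphi_{j,k}(y)\,\beta_j(y_k+z_k-y)\dd y.
\]
The functions $\varphi_{j,k}$ converge pointwise and are $O((1+|y|)^{-n})$ uniformly in $k$. The first term and the regions $|y|>|y_k|/2$ therefore contribute
\[
O\big(|y_k|^{-n}\log|y_k|+|y_k|^{d-n-\kappa}\big)=o(|y_k|^{-\kappa}).
\]
On $|y|\le|y_k|/2$ we use \eqref{eq:bessel} and dominated convergence. The claim follows with $\gamma_j^\pm=\widetilde\gamma_j^\pm\,(\overline{b_j}a^h)(\xi_j\pm r_j\omega)$.
\end{proof}

We can now exclude the escape of energy. In setting (II), the reason is that a wavelet transform has little energy at frequencies where the filter vanishes. In settings (I) and (III), the reason is that a wavelet transform varies slowly with the scale, while the tails of $Wf$ oscillate rapidly.

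\begin{proposition}\label{prop:escape}
Let $f_k\in\Kc$, and let $v_k\to0$ weakly in $L^2_{\mathrm{loc}}(\Oc)$. Put $D_k=\Wc v_k$ and $\Delta_k=\Delta(Wf_k,D_k)$. If $\|\Delta_k\|_B\to0$ for every compact $B\subset\Lambda$, then $\|D_k\|_B\to0$ for every compact $B\subset\Lambda$.
\end{proposition}

\begin{proof}
Each $x$-derivative of $D_k(\cdot,h)$, including the function itself, is bounded in $L^2\cap L^\infty$ uniformly in $k$ and $h\in B$, and tends to zero pointwise. Bounded ranges of $x$ are thus negligible. Let $Q=(0,1)^d$.

\emph{Setting \textup{(I)}.} We use the variable $s=1/h$ on a compact interval $I\subset\Lambda$. Proposition~\ref{prop:flat} in the appendix provides $c_0>0$ with the following property. For each interval $J\subset I$ of length at most $c_0$, there is $R_J$ such that
\begin{equation}\label{eq:flat}
\int_J\Delta\big(Wf(x,1/s),\eta\big)^2\dd s\ge c_0|J|\,\eta^2\qquad(f\in\Kc,\ |x|\ge R_J,\ \eta\in\R).
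\end{equation}
Partition $I$ into finitely many such intervals, and let $\Pi$ denote averaging in $s$ over each of them. With norms taken in $L^2(\R\times I)$, inequality \eqref{eq:flat} and the Lipschitz property of $\Delta$ give
\[
\limsup_k\|D_k\|\le(1+c_0^{-1/2})\sup_k\|D_k-\Pi D_k\|.
\]
By Plancherel's theorem,
\[
\|D_k-\Pi D_k\|^2=\frac1{2\pi}\int|v_k(\xi)|^2\,\big\|(\id-\Pi)\hp(\xi/\,\cdot\,)\big\|_{L^2(I)}^2\dd\xi.
\]
Only $\xi$ in a compact subset of $\Oc$ contribute, and the corresponding functions $\hp(\xi/\,\cdot\,)$ form a compact subset of $L^2(I)$. The last expression therefore tends to zero with the mesh of the partition, uniformly in $k$.

\emph{Setting \textup{(II)}.} Fix $h$ and an integer $l>2\ell+d/2$. Put $P(\xi)=\prod_j\rho_j(h^T\xi)$ and $\mathsf P=P(-i\nabla)$. We claim that for every $\varepsilon>0$ there is $R$ such that
\begin{equation}\label{eq:II}
\|\mathsf P\eta\|_{L^2(Q)}\le R\,\big\|\Delta\big(Wf(x+\cdot,h),\eta\big)\big\|_{L^2(Q)}+\varepsilon\|\eta\|_{H^l(Q)}
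\end{equation}
for all $f\in\Kc$, $|x|\ge R$ and real $\eta\in H^l(Q)$.

Otherwise there are counterexamples for $R=1,2,\dots$, normalized by $\|\mathsf P\eta\|_{L^2(Q)}=1$. They are bounded in $H^l$, so a subsequence converges in $C^{2\ell}(\overline Q)$ to some $\eta$ with $\mathsf P\eta\neq0$. Lemmas~\ref{lem:germ} and~\ref{lem:limit} give $\eta\,(2\tau(h^{-1}\cdot)+\sigma\eta)=0$ with $\sigma<\infty$. The frequencies of $\tau$ are distinct, so $\tau\ne0$ a.e., and hence $\sigma>0$. As $\mathsf P$ annihilates $\tau(h^{-1}\cdot)$, the continuous function $\mathsf P\eta$ vanishes on the closure of $\{\eta\neq0\}$. It also vanishes off this closure, which is a contradiction.

Insert $\eta=D_k(x+\cdot,h)$ into \eqref{eq:II}, square, and integrate over $|x|\ge R$. Since $\varepsilon$ is arbitrary, $\|\Delta_k(\cdot,h)\|_2\to0$ implies $\|\mathsf PD_k(\cdot,h)\|_2\to0$. The function $\hp$ is $C^1$ and vanishes on the disjoint spheres, so $|\hp(h^T\xi)|\lesssim|P(\xi)|$. By the Cauchy--Schwarz inequality,
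\[
\|D_k(\cdot,h)\|_2^2\lesssim\|v_k\|_{L^2(h.\Omega)}\,\|\mathsf PD_k(\cdot,h)\|_2\to0.
\]
Every subsequence has a further subsequence along which $\|\Delta_k(\cdot,h)\|_2\to0$ for a.e.\ $h\in B$. Dominated convergence now gives $\|D_k\|_B\to0$.

\emph{Setting \textup{(III)}.} Let $X$ range over the Lie algebra of $\Lambda$. We claim that for every $\varepsilon>0$ there is $R\ge1$ such that
\begin{equation}\label{eq:III}
\|\eta\|_{L^2(Q)}^2\le R\int_{|X|\le1}\big\|\Delta\big(Wf(x+\cdot,he^{X/|x|}),\eta\big)\big\|_{L^2(Q)}^2\dd X+\varepsilon\|\eta\|_{H^1(Q)}^2
\end{equation}
for all $f\in\Kc$, $h\in B$, $|x|\ge R$ and $\eta\in H^1(Q)$.

Otherwise, Rellich's theorem and Lemmas~\ref{lem:germ} and~\ref{lem:limit} produce $0\ne\eta\in L^2(Q)$ with
\begin{equation}\label{eq:const}
2\re\big(\overline{\eta(z)}\,\tau(h^{-1}z-tX\omega)\big)=-\sigma|\eta(z)|^2
\end{equation}
for a.e.\ $z\in Q$ and a.e.\ $|X|\le1$. Fix such a $z$ with $\eta(z)\tau(h^{-1}z)\ne0$. By analyticity, \eqref{eq:const} holds for all $X$. The expression inside the real part is a nonzero trigonometric polynomial in $X$. Its frequencies are among the two functionals $X\mapsto-t(\xi_1\pm r_1\omega)\cdot X\omega$. Since $\Oc$ is an open orbit, $X\mapsto\xi\cdot X\omega$ is nonzero for every $\xi\in\Oc$. Thus neither functional is zero, and neither is their sum, because $\xi_1\in\Oc$. The polynomial and its conjugate therefore have no frequency in common, so its real part is not constant. This contradicts \eqref{eq:const}.

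Insert $\eta=D_k(x+\cdot,h)$ into \eqref{eq:III}, and integrate over $h\in B$ and $|x|\ge R'\ge R$. Inside $\Delta$, replace $\eta(z)$ by $D_k(x+z,he^{X/|x|})$. The error is at most
\[
\int_0^{1/R'}\big|\partial_tD_k(x+z,he^{tX})\big|\dd t.
\]
As $\hp\in C^1$, the integrand is bounded in $L^2(\dd x)$, uniformly in all other parameters. Right translation by $e^{X/|x|}$ changes $\nu$ by a bounded factor and maps $B$ into a fixed compact set. The term containing $\Delta_k$ therefore tends to zero, and
\[
\limsup_k\|D_k\|_B^2\le C\big(R/(R')^2+\varepsilon\big),
\]
with $C$ independent of $\varepsilon$, $R$ and $R'$. Let $R'\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Together, these results give the substitute for the local stability assumption of \cite{CDDL}.

\begin{theorem}\label{thm:local}
In each of the settings \textup{(I)--(III)}, and for every compact $B\subset\Lambda$, there is $C_B<\infty$ such that
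\[
\int_\Lambda\min_{\alpha\in\T}\|Wg-\alpha Wf\|_{hB}^2\dd\nu(h)\le C_B\,\big\||Wg|-|Wf|\big\|_2^2
\]
for all $f\in\Kc$ and all $g\in L^2(\R^d;\F)$.
\end{theorem}

\begin{proof}
After enlarging $B$, we may assume that $B=V^3$, where $V$ is a compact symmetric neighborhood of $\id$ that generates $\Lambda$. Suppose that $F_k=Wf_k$ and $G_k=Wg_k$ violate the inequality with $C_B=k$. Put
\[
\mu_k(h)=\min_{\alpha\in\T}\|G_k-\alpha F_k\|_{hB}^2,\qquad e_k(h)=\big\||G_k(\cdot,h)|-|F_k(\cdot,h)|\big\|_2^2.
\]
Then $\int(\mu_k+ke_k)\dd\nu<2\int\mu_k\dd\nu<\infty$.

\emph{Step 1: choice of a scale.} For $\phi\ge0$ and symmetric compact $U$, Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\int_\Lambda\int_{hU}\phi\dd\nu\dd\nu(h)=\nu(U)\int_\Lambda\phi\dd\nu.
\end{equation}
Hence there is $h_k\in\Lambda$ with
\begin{equation}\label{eq:good}
\sum_{j\ge1}\frac{2^{-j}}{\nu(V^j)}\int_{h_kV^j}(\mu_k+ke_k)\dd\nu<2\mu_k(h_k).
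\end{equation}
By \eqref{eq:cov} and Lemma~\ref{lem:compact}, we may dilate and rescale both signals and pass to a subsequence so that $h_k=\id$ and $\hf_k\to a$. Then $F_k\to F=\Wc a$ pointwise and in every norm $\|\cdot\|_{V^j}$. We multiply $g_k$ by a phase so that the minimum $\delta_k^2:=\mu_k(\id)>0$ is attained at $\alpha=1$.

\emph{Step 2: boundedness.} Fix $h\in\Lambda$. We have $hV^2\subset h'B$ for all $h'\in hV$. By \eqref{eq:good}, there are thus $\alpha_k(h)\in\T$ with
\[
\|G_k-\alpha_k(h)F_k\|_{hV^2}=O(\delta_k),
\]
and we may take $\alpha_k(\id)=1$. If $h'\in hV$, then both $hV^2$ and $h'V^2$ contain $hV$, and $\|F_k\|_{hV}\to\|F\|_{hV}>0$. Hence $\alpha_k(h)-\alpha_k(h')=O(\delta_k)$. Since $V$ generates $\Lambda$, it follows that $\alpha_k(h)=1+O(\delta_k)$ for every fixed $h$.

Consequently $D_k=(G_k-F_k)/\delta_k$ is bounded in every norm $\|\cdot\|_{V^j}$. By \eqref{eq:slab}, a subsequence of $v_k=(\widehat g_k-\hf_k)/\delta_k$ converges weakly in $L^2_{\mathrm{loc}}(\Oc)$ to some $v$. Then $D_k\to\Wc v$ pointwise.

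\emph{Step 3: the limit is zero.} By \eqref{eq:good},
\begin{equation}\label{eq:small}
\|\Delta(F_k/\delta_k,D_k)\|_{V^j}\to0\qquad\text{for every }j.
\end{equation}
We may assume that the convergence also holds a.e., and that $\delta_k\to\sigma\in[0,\infty]$. If $\sigma=\infty$, Lemma~\ref{lem:limit} gives $v=0$. Otherwise, Lemmas~\ref{lem:limit} and~\ref{lem:unique} give $v=\beta a$ with $2\re\beta+\sigma|\beta|^2=0$. The optimality of $\alpha=1$ means that
\[
\langle G_k,F_k\rangle_B=\|F_k\|_B^2+\delta_k\langle D_k,F_k\rangle_B
\]
is real and nonnegative. As $\langle D_k,F_k\rangle_B\to\beta\|F\|_B^2$, the number $\beta$ is real and $1+\sigma\beta\ge0$. Now $\beta(2+\sigma\beta)=0$ forces $\beta=0$.

Thus $v=0$ in both cases. By \eqref{eq:small} and Proposition~\ref{prop:escape}, applied to $f_k/\delta_k\in\Kc$, we get $\|D_k\|_B\to0$. But $\|D_k\|_B=1$ for all $k$.
\end{proof}

\section{From Graph Connectivity to Stability Constants}

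By Theorem~\ref{thm:local}, only phases that depend on the scale alone remain to be controlled. The graph measures exactly their distance from the range of $W$. For indicator functions and countable $\Lambda$, the following identity is \cite[Lemma 4.5]{FG}.

\begin{lemma}\label{lem:variance}
Let $F=Wf$ and $z\in L^2(\Lambda,w\dd\nu)$. Then
\[
\|zF\|_2^2=\int|z|^2w\dd\nu,\qquad\|K^\perp(zF)\|_2^2=\tfrac12\Lc(z).
\]
In particular, $\Ch_{Wf}\le\Ch_{G(f)}\le1$ and $\Al_{G(f)}\le2$ for $f\in\Kc$.
\end{lemma}

\begin{proof}
The first identity is the definition of $w$. By (C), the measure $|\hp(h^T\xi)|^2\dd\nu(h)$ has mass one for a.e.\ $\xi$; let $\mathbb E_\xi$ be its expectation. The Fourier transform of $W^*(zF)$ is $\hf(\xi)\,\mathbb E_\xi z$. Hence
\[
\|K^\perp(zF)\|_2^2=(2\pi)^{-d}\int|\hf(\xi)|^2\big(\mathbb E_\xi|z|^2-|\mathbb E_\xi z|^2\big)\dd\xi.
\]
A variance is half the mean square difference of two independent copies, which gives the second identity.
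\end{proof}

This brings us to the answer to the question from the introduction.

\begin{theorem}\label{thm:main}
There is a constant $C_1=C_1(\Lambda,\psi,\Kc)$ such that the following hold for all $f\in\Kc$.
\begin{enumerate}
\item[(a)] In the real settings \textup{(I)} and \textup{(II)},
\[
\Ch_{G(f)}^{-1}\le\Ch_{Wf}^{-1}\le2\,C(f)^2\le C_1\,\Ch_{G(f)}^{-1}.
\]
\item[(b)] In the complex setting \textup{(III)},
\[
\Al_{G(f)}^{-1}\le C(f)^2\le C_1\,\Al_{G(f)}^{-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F=Wf$, $G=Wg$ and $\delta=\||G|-|F|\|_2$. Choose a measurable $\alpha:\Lambda\to\T$ such that $\alpha(h)$ minimizes $\|G(\cdot,h)-\alpha F(\cdot,h)\|_2$. Theorem~\ref{thm:local} and \eqref{eq:tonelli} give a constant $C_0$ with
\begin{equation}\label{eq:align}
\|K^\perp(\alpha F)\|_2\le\|G-\alpha F\|_2\le C_0\delta.
\end{equation}

(a) Here $\alpha=\one_T-\one_{T^c}$ for some $T\subset\Lambda$. By Lemma~\ref{lem:variance},
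\[
\min_\pm\|\alpha F\pm F\|_2^2=4\big(w(T)\wedge w(T^c)\big)\le\Ch_{G(f)}^{-1}\|K^\perp(\alpha F)\|_2^2.
\]
With \eqref{eq:align}, this gives $C(f)\le2C_0\Ch_{G(f)}^{-1/2}$. The other two inequalities follow from Lemma~\ref{lem:variance}, from \eqref{eq:FG}, and from $C(f)\ge1$.

(b) Let $\alpha_*$ be the mean of $\alpha$ with respect to $w\dd\nu$, and let $\alpha_0\in\T$ be a point nearest to $\alpha_*$. Then $|\alpha-\alpha_0|\le2|\alpha-\alpha_*|$. By Lemma~\ref{lem:variance},
\[
\|(\alpha-\alpha_0)F\|_2^2\le8\,\Al_{G(f)}^{-1}\|K^\perp(\alpha F)\|_2^2.
\]
With \eqref{eq:align}, this gives $C(f)^2\le18C_0^2\Al_{G(f)}^{-1}$.

For the lower bound, let $z$ be real with $\int zw\dd\nu=0$ and $\|zF\|_2=1$, and put $\lambda=\frac12\Lc(z)$. For $t>0$, the function $G_t=F+itK(zF)$ lies in the range of $W$. Since $K(zF)\perp F$, its distance from $\T F$ is $t\sqrt{1-\lambda}$. By dominated convergence,
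\[
\big\||G_t|-|F|\big\|_2\le t\sqrt\lambda+\big\|(|1+itz|-1)F\big\|_2=t\sqrt\lambda+o(t)\qquad(t\to0).
\]
Hence $C(f)^2+1\ge1/\lambda$. Real functions suffice in the definition of $\Al_{G(f)}$, so $2C(f)^2\ge2\Al_{G(f)}^{-1}$.
\end{proof}

For applications it is convenient to have a discrete form of the upper bound. Let $V$ be as in the proof of Theorem~\ref{thm:local}. Let $\Gamma\ni\id$ be a subset of $\Lambda$ such that the sets $\gamma V$, $\gamma\in\Gamma$, cover $\Lambda$ with bounded overlap; a maximal $V$-separated set will do. Join $\gamma$ and $\gamma'$, written $\gamma\sim\gamma'$, if $\gamma^{-1}\gamma'\in V^3$. The resulting graph is connected and has bounded degree. Put $w_\gamma=\|Wf\|_{\gamma V}^2$.

\begin{lemma}\label{lem:net}
Let $f\in\Kc$, $g\in L^2(\R^d;\F)$ and $\delta=\||Wg|-|Wf|\|_2$. There are $\alpha_\gamma\in\T$ such that, for every $\alpha\in\T$,
\[
\sum_{\gamma\sim\gamma'}w_\gamma|\alpha_\gamma-\alpha_{\gamma'}|^2\lesssim\delta^2,\qquad\|g-\alpha f\|_2^2\lesssim\delta^2+\sum_\gamma w_\gamma|\alpha_\gamma-\alpha|^2.
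\]
\end{lemma}

\begin{proof}
Let $\alpha_\gamma$ minimize $\|Wg-\alpha Wf\|_{\gamma V^4}$. Since $\gamma V^4\subset hV^5$ for $h\in\gamma V$, Theorem~\ref{thm:local} gives $\sum_\gamma\|Wg-\alpha_\gamma Wf\|_{\gamma V^4}^2\lesssim\delta^2$. Both claims follow from the triangle inequality, because $\gamma V\subset\gamma V^4\cap\gamma'V^4$ whenever $\gamma\sim\gamma'$.
\end{proof}

For scalar dilations, the order of $C(f)$ does not depend on the wavelet.

\begin{corollary}\label{cor:octave}
Consider setting \textup{(I)}, or setting \textup{(II)} with $\Lambda=2^\Z$ and $\Oc=\R^d\setminus\{0\}$. Let $E_j$ be the integral of $|\hf|^2$ over the octave $2^j\le|\xi|\le2^{j+1}$. Then, uniformly in $f\in\Kc$,
\[
C(f)^2\asymp\mathfrak B_f:=\sup_{j\in\Z}\frac{\big(\sum_{i\le j}E_i\big)\wedge\big(\sum_{i\ge j}E_i\big)}{E_j}.
\]
In setting \textup{(I)}, every nonzero real $f\in L^2$ with rational Fourier transform has $C(f)<\infty$.
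\end{corollary}

\begin{proof}
Take $\Gamma=\{2^{-j}:j\in\Z\}$, and take $V\ni2$ large enough for $\Gamma V=\Lambda$. Lemma~\ref{lem:compact} and \eqref{eq:cov} give $w_{2^{-j}}\asymp E_j\asymp E_{j+1}$.

Choose $j_0$ so that both $\sum_{i<j_0}E_i$ and $\sum_{i>j_0}E_i$ are at most half of $\sum_iE_i$. Write $\alpha_j$ for the signs from Lemma~\ref{lem:net}. If $j$ is the first index above $j_0$ with $\alpha_j\ne\alpha_{j_0}$, then $E_j\lesssim\delta^2$, and so $\sum_{i\ge j}E_i\lesssim\mathfrak B_f\delta^2$. The indices below $j_0$ are treated in the same way. Taking $\alpha=\alpha_{j_0}$ and using $\mathfrak B_f\ge1$, we obtain $C(f)^2\lesssim\mathfrak B_f$.

Conversely, let $T=\{h:|h|\ge2^{-j}\}$. Outside a bounded number of octaves around the $j$th, $H_T$ equals $1$ at lower frequencies and $0$ at higher ones. Hence
\[
\Lc(\one_T)\lesssim E_j,\qquad\sum_{i\le j}E_i\lesssim w(T)+E_j,\qquad\sum_{i\ge j}E_i\lesssim w(T^c)+E_j.
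\]
It follows that $\mathfrak B_f\lesssim\Ch_{G(f)}^{-1}\le2C(f)^2$.

If $\hf$ is rational, then $E_j$ is comparable to a decaying geometric sequence at both ends, so $\mathfrak B_f<\infty$.
\end{proof}

The signals $f_t$ of Example~\ref{ex:intro} all lie in one class $\Ac_{\pi/4}(M)$. They satisfy $E_j\asymp2^{-3j}+2^j/t$ for $1\le2^j\le t$, with geometric decay outside this range. Hence $\mathfrak B_{f_t}\asymp t^{3/4}$.

\begin{corollary}\label{cor:dense}
For every wavelet in the settings \textup{(I)--(III)}, the signals with $C(f)<\infty$ are dense in $L^2(\R^d;\F)$. All of them have $\Ch_{Wf}>0$.
\end{corollary}

\begin{proof}
The last statement follows from \eqref{eq:FG}. Setting (I) is covered by Corollary~\ref{cor:octave}, since the signals with rational Fourier transform are dense.

In (II) and (III), let $N$ bound the degrees in $\Gamma$, and let $|\gamma|$ be the graph distance from $\id$. Take an even function $0\le\chi\in C_c^\infty(\Oc)$ with $\chi=1$ on $V.\Omega$, and put
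\[
a_0(\xi)=\sum_{\gamma\in\Gamma}|\det\gamma|^{1/2}\,(4N)^{-|\gamma|/2}\,\chi(\gamma^T\xi).
\]
Let $h\in\gamma V$. On $h.\Omega$ we have $\chi(\gamma^T\xi)=1$, and by properness only indices at bounded graph distance from $\gamma$ contribute. Hence, for every $\phi\in C_c^\infty(\Oc)$, the formula $\hf=e^\phi a_0$ defines a signal in some class $\Sc_n(M)$, with $w_\gamma\asymp(4N)^{-|\gamma|}$. If $\F=\R$, we require $\phi(-\xi)=\overline{\phi(\xi)}$.

These signals are dense. Indeed, $a_0$ is positive and square integrable, and the exponentials of bounded measurable functions are dense in $L^2(a_0^2\dd\xi)$. Each bounded function is in turn a bounded a.e.\ limit of test functions. Both approximations can be made to respect the symmetry.

To see that $C(f)<\infty$, assign to each $\gamma\ne\id$ a parent $\pi\gamma\sim\gamma$ with $|\pi\gamma|=|\gamma|-1$. By the Cauchy--Schwarz inequality,
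\[
|\alpha_\gamma-\alpha_{\id}|^2\le2\sum_{\gamma'}2^{|\gamma|-|\gamma'|}\,|\alpha_{\gamma'}-\alpha_{\pi\gamma'}|^2,
\]
where $\gamma'\neq\id$ runs over $\gamma$ and its ancestors. A vertex has at most $N^i$ descendants in generation $i$. Therefore
\[
\sum_\gamma w_\gamma|\alpha_\gamma-\alpha_{\id}|^2\lesssim\sum_{\gamma'\ne\id}w_{\gamma'}|\alpha_{\gamma'}-\alpha_{\pi\gamma'}|^2\sum_{i\ge0}2^{-i},
\]
and Lemma~\ref{lem:net} completes the proof.
\end{proof}

In each setting, $\hf$ is more regular than $\hp$. In (I) it is analytic, which $\hp$ cannot be. In (II) and (III) it has more derivatives than $\hp$ has at its edges. A hypothesis of this kind is needed.

\begin{example}\label{ex:sharp}
Take a wavelet in setting (I) with $\hp\in C^\infty$, and let $n$ be arbitrary. The signal $f_0(x)=e^{-|x|}$ lies in some $\Sc_n(M)$, and $\Ch_{G(f_0)}>0$ by Theorem~\ref{thm:main} and Corollary~\ref{cor:octave}. Proposition~\ref{prop:sharp} in the appendix gives $f\in\Sc_n(2M)$ with $\hf\in C^\infty$ and
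\[
\Ch_{G(f)}>0,\qquad\Ch_{Wf}=0,\qquad C(f)=\infty.
\]
Thus analyticity cannot be weakened to smoothness in (I), and the edge condition cannot be dropped from (II).
\end{example}

\begin{remark}
The constant $C_1$ comes from a compactness argument, and we have no explicit bound for it. We do not know whether (I) has an analogue for all bandlimited wavelets in higher dimensions or over $\C$.
\end{remark}

\section{Appendix}

Two proofs were postponed: that of \eqref{eq:flat}, and the construction for Example~\ref{ex:sharp}.

An arbitrary bandlimited wavelet has no asymptotic expansion at infinity, so Lemma~\ref{lem:germ} is not available in setting (I). We show instead that a function with a spectral gap and bounded bandwidth cannot be nearly constant on most of a long interval. Step~1 below is a local form of the classical Sturm--Hurwitz argument; see \cite{EN} for its history. The remaining steps show that the resulting zeros cannot hide in a set of small measure.

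\begin{lemma}\label{lem:osc}
Let $b,C>0$ and $N_k\to\infty$. Let $V_k$ be holomorphic on $\{|\zeta|<20\}$ with $|V_k|\le e^{CN_k}$, and suppose that
\[
|V_k(\zeta)|\le e^{-bN_k\im\zeta+o(N_k)}\qquad\text{uniformly for }\im\zeta\ge0.
\]
Then $\re V_k$ does not converge to $1$ in measure on $[-2,2]$.
\end{lemma}

\begin{proof}
Suppose that it does. We take $k$ large and suppress it from the notation. The holomorphic function $u(\zeta)=\frac12\big(V(\zeta)+\overline{V(\overline\zeta)}\big)$ equals $\re V$ on the real axis.

\emph{Step 1: $u$ has at least $bN/8$ zeros in $[-1,1]$.} Let $P$ be the monic polynomial whose zeros are the $r$ sign changes of $u$ in $(-1,1)$. Then
\[
\int_{-1}^1|uP|\,e^{-bN\zeta^2/2}\dd\zeta\le\Big|\int_{-1}^1VP\,e^{-bN\zeta^2/2}\dd\zeta\Big|\le\pi2^re^{-bN/2+o(N)}.
\]
For the last bound, move the contour to the upper unit semicircle, where $\im\zeta+\frac12\re\zeta^2\ge\frac12$. By P\'olya's inequality, the set of real points where $|P|<\varepsilon^r$ has measure at most $4\varepsilon$. Hence $|P|\ge8^{-r}$ and $u\ge\frac12$ on a subset of $[-\frac12,\frac12]$ of measure at least $\frac14$. The left side is therefore at least $8^{-r-1}e^{-bN/8}$. Thus $16^r\ge e^{3bN/8-o(N)}$, which gives $r\ge bN/8$.

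\emph{Step 2: $u'/(Nu)\to0$ in measure on $[-2,2]$.} By Step 1, $|u'|\ge\frac14$ somewhere in $[-1,1]$. By Jensen's formula, $u'$ has $O(N)$ zeros in $[-2,2]$. Summing over the intervals of monotonicity, we find that the integral of $|u'|$ over $[-2,2]\cap\{|u-1|\le\varepsilon\}$ is $O(\varepsilon N)$. As $\varepsilon>0$ is arbitrary, the claim follows.

\emph{Step 3: a Herglotz function.} Choose $\zeta_0\in[-1,1]$ with $u(\zeta_0)\ge\frac12$. Let $z_j$ be the zeros of $u$ in $|\zeta-\zeta_0|\le8$, with multiplicity. There are $O(N)$ of them, again by Jensen's formula. Landau's lemma \cite[\S3.9, Lemma $\alpha$]{Ti} states that
\[
\frac1N\Big(\frac{u'(\zeta)}{u(\zeta)}-\sum_j\frac1{\zeta-z_j}\Big)=O(1)\qquad\text{on }|\zeta-\zeta_0|\le4.
\]
Along a subsequence, these holomorphic functions converge uniformly on $[-2,2]$ to a real continuous function $g$. Put
\[
\phi(z)=\frac1N\sum_j\frac1{\re z_j-i|\im z_j|-z}.
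\]
This is the Cauchy transform of a positive measure of bounded mass on $\R$. By Step~2, $\re\phi\to g$ in measure on $[-2,2]$. By Kolmogorov's theorem, $\re\phi$ is bounded in weak $L^1(\R)$.

\emph{Step 4: the contradiction.} Let $z=x+iy$ with $|x|\le\frac32$ and $0<y\le\frac12$. Write $\mathrm P_z$ for the Poisson integral at $z$, and put
\[
I=\im\phi(z),\qquad A=\mathrm P_z[\im\phi],\qquad Y=\mathrm P_z\big[|\re\phi-g(x)|^{1/2}\big].
\]
Real zeros do not contribute to the a.e.\ boundary values of $\im\phi$. Hence
\[
I-A=\frac1N\sum_{z_j\in\R}\frac y{(x-z_j)^2+y^2}.
\]
The rational function $\phi-g(x)$ is bounded at infinity, and its only poles in the closed upper half-plane are real and simple. Therefore $|\phi-g(x)|^{1/2}$ is majorized by the Poisson integral of its boundary values, and
\[
\sqrt I\le|\phi(z)-g(x)|^{1/2}\le\sqrt A+Y.
\]
Thus $I-A\le2Y\sqrt I$. Integrate this over $|x|\le\frac32$. By Step~1, the left side gives at least $\pi b/16$, while $\int_\R I\dd x=O(1)$. Hence $\sup_xY\ge c>0$, with $c$ independent of $k$ and $y$.

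On the other hand, the weak $L^1$ bound makes $|\re\phi|^{1/2}$ uniformly integrable with respect to $(1+t^2)^{-1}\dd t$. Consequently,
\[
\limsup_{k\to\infty}\,\sup_xY\le\sup_x\mathrm P_z\big[\one_{[-2,2]}|g-g(x)|^{1/2}\big]+O(y).
\]
The right side tends to zero as $y\to0$, which is a contradiction.
\end{proof}

Now consider setting (I). Let $b$ and $c$ be the smallest and largest points of $\supp\hp\cap(0,\infty)$. We normalize $f\in\Ac_\theta(M)$ by $\max_{[1,2]}|\hf|=1$. For $x,s>0$,
\begin{equation}\label{eq:vx}
Wf(x,1/s)=\re v_x(s),\qquad v_x(s)=\frac s\pi\int_b^c\hf(s\xi)\,\overline{\hp(\xi)}\,e^{ixs\xi}\dd\xi.
\end{equation}
The function $v_x$ is holomorphic in the sector. On compact subsets of the sector, uniformly in $f$ and $x$,
\begin{equation}\label{eq:growth}
|v_x(s)|\lesssim e^{-bx\im s}\quad(\im s\ge0),\qquad|v_x(s)|\lesssim e^{-cx\im s}\quad(\im s\le0).
\end{equation}
To apply Lemma~\ref{lem:osc}, we must know that $Wf$ is not exponentially small.

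\begin{lemma}\label{lem:lower}
Let $J\subset(0,\infty)$ be an interval such that the closed disc with diameter $J$ lies in the sector, and let $\beta>0$. For all sufficiently large $x$ and all normalized $f\in\Ac_\theta(M)$, we have $|Wf(x,1/s)|>e^{-\beta x}$ on more than half of $J$.
\end{lemma}

\begin{proof}
Suppose that this fails along a sequence $x\to\infty$, with signals $f=f_x$. We may assume that $\hf_x\to a\not\equiv0$ in the sector. By \eqref{eq:growth}, the function $e^{-icxs}\big(v_x(s)+\overline{v_x(\overline s)}\big)$ is uniformly bounded on the lower half-disc over $J$. It is $O(e^{-\beta x})$ on half of $J$. By the two-constants theorem, it is exponentially small in $x$ on compact subsets of the open half-disc. So is its second summand, by \eqref{eq:growth}. Hence the same holds for
\begin{equation}\label{eq:edge}
e^{-icxs}v_x(s)=\int_0^{c-b}A(s,t)\,\overline{\hp(c-t)}\,e^{-ixst}\dd t,\qquad A(s,t)=\frac s\pi\hf_x\big(s(c-t)\big).
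\end{equation}
We show that this is impossible.

The entire function $\Phi(z)=\int_0^{c-b}\overline{\hp(c-t)}e^{-izt}\dd t$ is bounded on the lower half-plane, and $0$ is the left endpoint of the support of its density. By the theorems of Paley--Wiener and Ahlfors--Heins \cite[Chapters 6 and 7]{Bo}, $\log|\Phi(z)|=o(|z|)$ along almost every ray in that half-plane. Choose $s_0$ on such a ray, inside the open half-disc, with $a(cs_0)\ne0$. Put $r=|\im s_0|/2$.

Fix a small $\varepsilon>0$, and let $s_x$ maximize $|\Phi(xs)|e^{-\varepsilon x|s-s_0|}$ over $\im s\le0$. Comparison with $s=s_0$ shows that $s_x\to s_0$ and $|\Phi(xs_x)|\ge e^{-o(x)}$. Maximality also gives $|\Phi(xs_x+z)|\le e^{\varepsilon|z|}|\Phi(xs_x)|$ for $|z|\le rx$. Cauchy's estimate on the circle of radius $j/\varepsilon$ yields
\[
|\Phi^{(j)}(xs_x)|\le(e\varepsilon)^j\,|\Phi(xs_x)|\qquad\text{for }j\le N:=\lfloor\varepsilon rx\rfloor.
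\]

For $s$ near $s_0$, the function $A(s,\cdot)$ is uniformly bounded on $[0,c-b]$ and on a fixed complex disc around $0$. There is thus a constant $L$, independent of $x$ and $\varepsilon$, such that its Taylor coefficients satisfy
\[
|A_j|\le L^{j+1},\qquad\Big|A(s,t)-\sum_{j<N}A_jt^j\Big|\le L^{N+1}t^N\quad(0\le t\le c-b).
\]
Insert this expansion into \eqref{eq:edge} at $s=s_x$, and use $\sup_{t\ge0}t^Ne^{-rxt}\le\varepsilon^N$. We get
\[
|e^{-icxs_x}v_x(s_x)|\ge\Big(|A_0|-L\sum_{j\ge1}(eL\varepsilon)^j\Big)|\Phi(xs_x)|-L\|\hp\|_1(L\varepsilon)^N.
\]
Here $A_0\to s_0a(cs_0)/\pi\neq0$. For small $\varepsilon$, the right side is therefore at least $e^{-o(x)}$, which is the desired contradiction.
\end{proof}

\begin{proposition}\label{prop:flat}
In setting \textup{(I)}, let $I\subset\Lambda$ be a compact interval. There is $c_0>0$ such that every interval $J\subset I$ with $0<|J|\le c_0$ satisfies \eqref{eq:flat} for some $R_J$.
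\end{proposition}

\begin{proof}
By reflecting $f$ and $\psi$ as necessary, it suffices to treat $x>0$ and $I\subset(0,\infty)$. For real $u$ and $\eta$ we have $|\Delta(u,\eta)|=|\eta|\wedge|2u+\eta|$. Suppose that the claim fails for every $c_0=1/k$. Then there are intervals $J_k\subset I$ with $|J_k|\le1/k$ and, for each $k$, arbitrarily large $x$, normalized $f$ and $\eta\ne0$ with
\[
\frac1{|J_k|}\int_{J_k}1\wedge\big|1+2Wf(x,1/s)/\eta\big|^2\dd s<\frac1k.
\]
For $k\ge2$, this implies $|Wf(x,1/s)|<|\eta|$ on more than half of $J_k$. For large $k$, Lemma~\ref{lem:lower} thus lets us choose $x_k$, $f_k$ and $\eta_k$ with
\[
N_k:=x_k|J_k|/4\ge k,\qquad|\eta_k|\ge e^{-N_k/k}.
\]
Let $s_k$ be the midpoint of $J_k$, and put $V_k(\zeta)=-2v_{x_k}(s_k+|J_k|\zeta/4)/\eta_k$. By \eqref{eq:growth}, these functions satisfy the hypotheses of Lemma~\ref{lem:osc}. By \eqref{eq:vx}, however, $\re V_k\to1$ in measure on $[-2,2]$.
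\end{proof}

The last construction adds faint, distant echoes to a signal, as in \cite[Theorem 5.2]{AAFG}. For a smooth wavelet, the echoes can be made too faint to affect the smoothness of $\hf$.

\begin{proposition}\label{prop:sharp}
Let $\psi$ be a wavelet with $\hp\in C^\infty$, and let $f_0\in\Sc_n(M)$ with $\hf_0\in C^\infty(\Oc)$. Then there is $f\in\Sc_n(2M)$ with $\hf\in C^\infty(\Oc)$ and
\[
\Ch_{G(f)}\ge\tfrac1{16}\Ch_{G(f_0)},\qquad\Ch_{Wf}=0.
\]
\end{proposition}

\begin{proof}
Take a real $\varphi$ with $\widehat\varphi\in C_c^\infty(\Oc)$ and $\|\varphi\|_2=1$. Choose compact sets $Y_k\subset\R^d\times\Lambda$ with $\|\one_{Y_k^c}W\varphi\|_2\le1/k$. Put $\varepsilon_0=1$, and for $k\ge1$ define
\[
f_k=f_{k-1}+\varepsilon_k\varphi(\cdot-x_k),\qquad\varepsilon_k=|x_k|^{-n-k},\qquad S_k=\{(x+x_k,h):(x,h)\in Y_k\}.
\]
The function $Wf_{k-1}$ decays faster than any power of $x$, locally uniformly in $h$. Given $\varepsilon>0$, we can therefore take $|x_k|$ so large that
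\[
\|\one_{S_k}Wf_{k-1}\|_2\le\frac{\varepsilon_k}k,\qquad\varepsilon_k\le\frac{\varepsilon_{k-1}}{2k},\qquad\|\hf_k-\hf_{k-1}\|_{C^{n+k-1}}\le2^{-k}\varepsilon.
\]
Let $f=\lim f_k$. Then $\hf-\hf_0$ is smooth and supported in $\supp\widehat\varphi$, and its $C^n$-norm is at most $\varepsilon$. For small $\varepsilon$ we thus have $f\in\Sc_n(2M)$ and $\frac12|\hf_0|\le|\hf|\le2|\hf_0|$. This gives the bound on $\Ch_{G(f)}$. Moreover,
\[
\big\|\one_{S_k}Wf-\varepsilon_kW[\varphi(\cdot-x_k)]\big\|_2\le3\varepsilon_k/k.
\]
Hence $\|K^\perp(\one_{S_k}Wf)\|_2\le3\varepsilon_k/k$, while $\|\one_{S_k}Wf\|_2/\varepsilon_k\to1$ and $\varepsilon_k\to0$. It follows that $\Ch_{Wf}=0$.
\end{proof}

\end{document}
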